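# Tight Worst-Case Error of Kernel Surrogate Models under Convex Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate model for task attribution predicts the test loss obtained by training on a subset of $K$ tasks. Zhang, Duan and Zhang (2026) fit this map with an RBF kernel and replace each training run by a ridge-regularized logistic regression on gradient features. They do not bound the number of subsets that the kernel needs. In this paper, we first determine, up to a factor of four, which set functions this kind of training can produce. We assume nonnegative convex task losses, and normalize by the Lipschitz constant of the test loss and by a radius derived from the optimal training objective. Every resulting function has quadratic variation norm at most $1$ along chains of subsets. Conversely, every function of norm at most $1/4$ is produced exactly by a logistic regression, whose size is exponential in the number of tasks that matter. We then find the worst-case normalized squared error of kernel surrogates up to constants. With about $(K/d)^d$ subsets and $1\le d\le c_0K$, it is $\Theta(\min\{1,\sqrt K/d\})$ at a fixed sampling rate in $[1/4,3/4]$. Averaged over a uniformly random rate in that interval, it is $\Theta(1/d)$. The RBF kernel attains both rates. No surrogate of any kind, even one that chooses subsets adaptively, improves either by more than a factor of $O(\log K)$.

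## 1 Introduction

Models are often fine-tuned on a mixture of tasks, and the value of one task can depend on which others are present. A surrogate model observes the test loss on some task subsets and predicts it on the rest. This leads to a basic question: *how complicated can the interactions between tasks be, and how many subsets does it take to learn them?*

Influence functions (Koh and Liang, 2017) and linear surrogates (Ilyas et al., 2022) treat task effects as additive. To capture XOR-type effects, Zhang, Duan and Zhang (2026), henceforth ZDZ, use kernel ridge regression with an RBF kernel. They obtain its labels from GradEx, a procedure that linearizes the network and solves one convex problem per subset. They prove that the RBF kernel can represent every set function, but this gives no rate and does not say whether another kernel would do better. Generic lower bounds do not settle the matter either, because the target comes from a convex program and might be much simpler than an arbitrary set function.

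We show that ridge-regularized convex training imposes essentially one constraint. When tasks are added in any order, the squared changes in a Lipschitz test loss have a bounded sum. Every set function that obeys this constraint with a smaller constant is produced exactly by the GradEx objective (Theorem 1). For example, an XOR of $w$ tasks can have normalized amplitude of order $1/\sqrt w$, and no more.

This characterization gives matching bounds for kernel surrogates (Theorem 2). Fix a small normalized squared error $\epsilon$ and let $K$ be large. At a fixed Bernoulli sampling rate in $[1/4,3/4]$, the worst-case number of subsets is $K^{\Theta(\sqrt K/\epsilon)}$. If the rate is drawn uniformly from that interval and the error is averaged over the draw, the number is $K^{\Theta(1/\epsilon)}$. The RBF kernel is optimal among kernels in both cases.

In summary, our results concern the worst case over convex problems, in the normalization of Section 2. First, we characterize the set functions that arise. Second, we show that changing the kernel improves the worst-case error by at most a constant, and abandoning kernels by at most $O(\log K)$. Third, we show that some such normalization is needed even in dimension two. The hard instances for a fixed rate have size exponential in $K$. Those for kernels at a random rate have constant size when the number of subsets is polynomial in $K$.

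## 2 Preliminaries

**Problem setup.** We identify $s\in\{0,1\}^K$ with a subset of $[K]$. A *convex problem* consists of convex task losses $\ell_1,\dots,\ell_K:\mathbb R^q\to[0,\infty)$, a penalty $\lambda>0$, and a $G$-Lipschitz test loss $\ell_{\rm test}$. We set
$$L_s(W)=\sum_{k\in s}\ell_k(W)+\frac\lambda2\|W\|^2,\qquad W_s=\arg\min_W L_s(W),\qquad F(s)=\ell_{\rm test}(W_s).$$

In a *logistic problem*, each $\ell_k$ is a sum of terms $\log(1+e^{-y(b+\langle\mathbf g,W\rangle)})$ with $y=\pm1$ and $\|\mathbf g\|\le G$, and the test loss is one such term. This is the binary case of GradEx (ZDZ, Algorithm 2), where $b$ is a pretrained logit and $\mathbf g$ is a gradient feature. Any choice of $b$ and $\mathbf g$ arises from a linear model, for which the linearization is exact.

**Normalization.** Each problem comes with a *radius* $D>0$ satisfying
$$D^2\ \ge\ \frac2\lambda\min_W L_{[K]}(W)=\|W_{[K]}\|^2+\frac2\lambda\sum_k\ell_k(W_{[K]}).$$
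Then $\|W_s\|\le D$ for all $s$. The smallest such $D$ is comparable to the norm of the fine-tuning update whenever the training loss is at most a constant times the penalty. The *normalized performance* is
$$H(s)=\frac{F(s)-F(\emptyset)}{GD}.$$

**Surrogate models.** Let $\mu_p$ include each task independently with probability $p$, and let $\|\cdot\|_p$ be the norm of $L^2(\mu_p)$. A *surrogate with budget $m$* is told $p$, $G$, $D$ and $F(\emptyset)$. It evaluates $F$ on at most $m$ subsets, which it may choose adaptively and at random, and returns a function $\widetilde F$. Its error is
$$\mathbb E\|\widetilde F-F\|_p^2/(GD)^2 .$$

A *kernel surrogate* is a surrogate whose output lies in a linear space of dimension at most $m^3$, drawn before any outcome is seen. This covers kernel ridge regression with any fixed kernel on random subsets. For $m\ge K\ge2$ it also covers cross-validating over all RBF bandwidths, because the functions of the Hamming distance to one subset form a space of dimension $K+1$.

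**Sampling rates.** At a *fixed rate*, $p\in[1/4,3/4]$ is given. At a *random rate*, $p$ is drawn uniformly from $[1/4,3/4]$ after the problem is chosen, and the error is also averaged over $p$.

## 3 Methods

### 3.1 Characterizing task interactions

For a set function $H$, define the quadratic variation norm by
$$\|H\|_{\rm var}^2=\max_{s_0\subset s_1\subset\dots\subset s_r}\ \sum_{i=1}^r\big(H(s_i)-H(s_{i-1})\big)^2 .$$

**Theorem 1.**

(a) *The normalized performance of every convex problem satisfies $\|H\|_{\rm var}\le1$.*

(b) *Suppose that $H(\emptyset)=0$, that $\|H\|_{\rm var}\le1/4$, and that $H$ depends only on a given set of $n\ge1$ tasks. Then $H$ is exactly the normalized performance of a logistic problem of dimension $2^n+2$ with $O(2^n)$ samples per task. Here $D=3$, and $G$, $\lambda$ and $F(\emptyset)$ depend only on $n$.*

Part (a) is a short consequence of strong convexity. For part (b), we assign to each subset $s$ a point $P_s$ in the plane whose first coordinate is proportional to $H(s)$. The variation bound lets us arrange that $P_s$ has the smallest norm in the convex hull of $\{P_t:t\supseteq s\}$. We then design tasks whose joint effect is to restrict the model to that hull.

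A fixed-point argument removes the remaining approximation error. This step matters for lower bounds, since tiny errors in $F$ could otherwise reveal the whole instance. The proof is in Appendix A.1.

### 3.2 Bounding the error of kernel surrogate models

We measure the budget by the order $d$ of interactions that it can cover.

**Theorem 2.** *There is a universal $c_0>0$ with the following property. Let $d$ be an integer with $1\le d\le c_0K$, and let $(K/d)^d\le m\le(K/d)^{2d}$. The smallest achievable worst-case error over convex problems satisfies these bounds, with universal constants:*

| | Fixed rate | Random rate |
|---|---|---|
| Kernel surrogates | $\Theta(\min\{1,\sqrt K/d\})$ | $\Theta(1/d)$ |
| All surrogates | $\Omega(\min\{1,\sqrt K/\log m\})$ | $\Omega(1/\log m)$ |

*The lower bounds hold already for logistic problems. The upper bounds are attained by kernel ridge regression of $F-F(\emptyset)$ on $m$ independent subsets from $\mu_p$, with kernel $\exp(-\frac dK\|s-s'\|^2)$ and ridge parameter $1$.*

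For large $K$, every $m$ between $K$ and $e^{c_0K}$ is covered by some $d$. Since $\log m\le2d\log K$, the two rows differ by a factor of $O(\log K)$.

At a fixed rate, every kernel surrogate has constant worst-case error until $m=K^{\Omega(\sqrt K)}$. The reason is that a problem can spend all of its variation on subsets whose size is close to $pK$. It cannot do so for all $p$ at once, which is why a random rate helps. The proof is in Appendices A.2 and A.3.

**Remark.** The random-rate lower bound for kernels uses only $O(d)$ nonempty tasks. For $m\le K^{O(1)}$, its dimension, sample size and condition number are therefore constants. For constant $d$, the bandwidth $d/K$ in the upper bound has the same order as the default $1/K$ of ZDZ.

## 4 Examples

We address three further questions. (1) How strong can an XOR effect be? (2) Could $D$ be replaced by a bound on the norms of the solutions? (3) What does projecting the gradients change?

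### 4.1 XOR effects

Let $T$ be a set of $w$ tasks. The function $a\cdot\mathbf 1\{|s\cap T|\text{ is odd}\}$ has variation norm $|a|\sqrt w$, so Theorem 1 gives the following.

**Corollary 3.** *This function is the normalized performance of a logistic problem if $|a|\le1/(4\sqrt w)$. It is not the normalized performance of any convex problem if $|a|>1/\sqrt w$.*

### 4.2 Choice of the radius

The projection guarantee of ZDZ (their Appendix A.4) assumes only a search space of bounded radius. Such a bound does not constrain interactions.

**Proposition 4.** *Let $h$ be any function from the nonempty subsets of $[K]$ to $[-1/2,1/2]$, and let $\epsilon>0$. There is a convex problem with smooth losses on $\mathbb R^2$ and $G=1$ such that $\|W_s\|\le1$ and $|F(s)-h(s)|\le\epsilon$ for all nonempty $s$.*

### 4.3 Projection dimension

In the normalization by $D$, low dimension does constrain interactions.

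**Proposition 5.** *For a convex problem on $\mathbb R^q$ and every subset $s$,*
$$\sum_{k\in s}\big(H(s)-H(s\setminus\{k\})\big)^2\le q+1 .$$
*Consequently, the RBF surrogate of Theorem 2 has error $O(q/d)$ at a fixed rate.*

For $s=[K]$, this bounds the Euclidean norm of the leave-one-out scores by $\sqrt{q+1}\,GD$. When applied after a projection, $G$ and $D$ are those of the projected problem. Both propositions are proved in Appendix A.4.

## 5 Related Work

The first line of work studies the set functions behind data attribution. Saunshi et al. (2023) express the residual of a linear surrogate as a Fourier tail, and we use the same viewpoint. Wang et al. (2024) show that Shapley values can be uninformative when the utility function is unrestricted. Heidari et al. (2026) exhibit interactions of high degree in stylized reasoning tasks and fit them with tensor networks. Hu et al. (2026) analyze random projections for influence functions. The inequality behind Theorem 1(a) is familiar from stability analysis (Bousquet and Elisseeff, 2002). We know of no earlier converse, and no earlier minimax rate for surrogates of convex training without a bound on the condition number.

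The second line concerns learning monotone and $k$-monotone functions. The $\sqrt K$ bound on total influence goes back to Bshouty and Tamon (1996). Blais et al. (2015) and Black (2024) give upper and lower bounds whose exponents differ by a factor of $\log K$. Our fixed-rate family adapts Black's construction, which places an independent random DNF of Talagrand (1996) on each interval of layers. Given Theorem 1, our fixed-rate bound for all surrogates follows this line closely. The bound for kernels needs a further argument and has no logarithmic gap. Averaging Russo's formula over $p$ is a standard device (see Dinur and Safra, 2005). Biau (2026) studies monotone regression under a bound on total influence.

The third line proves lower bounds for kernels by counting dimensions, typically with parities (Daniely and Malach, 2020; Kamath et al., 2020). Lemma 7 is a version of that argument. Our upper bound uses the leave-one-out method of T. Zhang (2003). Proposition 5 is in the spirit of the bound on support constraints of Calafiore and Campi (2005).

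Our results have several limitations. They concern worst-case error on the scale $GD$, so they do not contradict the empirical gains reported by ZDZ. The upper bounds apply to the summed convex objective of GradEx, and not to nonconvex training. The fixed-rate instances have size and condition number exponential in $K$. We also do not close the $O(\log K)$ gap for general surrogates.

## 6 Conclusion

We characterized the normalized test losses of ridge-regularized convex training, up to a factor of four, by their quadratic variation along chains of task subsets. This determines the worst-case error of kernel surrogates up to constants and shows that the RBF kernel attains it. A substantially better guarantee must therefore come from additional assumptions, such as low dimension, or from a different sampling distribution.

## A Complete Proofs

**Notations.** Logarithms are natural. The functions $\chi_S(s)=\prod_{k\in S}(s_k-p)/\sqrt{p(1-p)}$ form an orthonormal basis of $L^2(\mu_p)$, and $\hat f(S)$ denotes a coefficient in this basis. Write $\partial_kf(s)=f(s\cup\{k\})-f(s\setminus\{k\})$. We use two standard identities (O'Donnell, 2014, Chapter 8):
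$$I_p(f):=\sum_S|S|\hat f(S)^2=p(1-p)\sum_k\mathbb E(\partial_kf)^2,\qquad \sum_k\mathbb E\,\partial_kf=\frac{d}{dp}\mathbb Ef=\frac{\operatorname{Cov}(f,|s|)}{p(1-p)}.\tag{1}$$

Suppose that $h(\emptyset)=0$ and $\|h\|_{\rm var}\le1$. Let $V_h(s)$ be the largest sum of squared increments of $h$ along a chain that ends at $s$. Then
$$|h|\le1,\qquad 0\le V_h\le1,\qquad (h(t)-h(s))^2\le V_h(t)-V_h(s)\quad\text{for }s\subseteq t.\tag{2}$$

### A.1 Proof of Theorem 1

**Part (a).** Let $v(s)=L_s(W_s)\ge0$. For $s\subseteq t$, nonnegativity of the losses and strong convexity of $L_s$ give
$$v(t)\ge L_s(W_t)\ge v(s)+\tfrac\lambda2\|W_t-W_s\|^2 .$$
Hence
$$(H(t)-H(s))^2\le\frac{2}{\lambda D^2}\big(v(t)-v(s)\big).\tag{3}$$
Along a chain, the right side telescopes to at most $2v([K])/(\lambda D^2)\le1$.

**Part (b).** We give the irrelevant tasks no samples, so we may assume $K=n$. Put $\eta=1/(16\sqrt n)$. In Steps 1–3 we construct a logistic problem for every $h$ with $h(\emptyset)=0$ and $\|h\|_{\rm var}\le1$. In Step 4 we choose $h$.

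*Step 1: points in the plane.* Define
$$P_s=(h(s),u(s)),\qquad u(s)=\sqrt{5+2V_h(s)-h(s)^2}\ \ge2 .$$
Then $\|P_s\|^2=5+2V_h(s)\le7$.

Let $s\subseteq t$ and $\Delta=V_h(t)-V_h(s)\in[0,1]$. By (2), $|h(t)-h(s)|\le\sqrt\Delta$, and
$$|u(t)-u(s)|=\frac{|u(t)^2-u(s)^2|}{u(t)+u(s)}\le\frac{2\Delta+2\sqrt\Delta}{4}\le\sqrt\Delta .$$
Thus $\|P_t-P_s\|^2\le2\Delta=\|P_t\|^2-\|P_s\|^2$. Equivalently,
$$\langle P_t-P_s,P_s\rangle\ge0\qquad\text{for }s\subseteq t.\tag{4}$$

*Step 2: piecewise linear tasks.* Write the parameter as $W=(z,\eta\theta)$, where $z\in\mathbb R^2$ and $\theta$ has one coordinate for each $t\subseteq[n]$. Define
$$\pi_k(W)=\Big\|z-\sum_t\theta_tP_t\Big\|_1+\Big|1-\sum_t\theta_t\Big|+\sum_t(-\theta_t)_++\sum_{t\not\ni k}(\theta_t)_+ .$$
Fix a nonempty $s$ and let $\pi_s=\sum_{k\in s}\pi_k$. This function vanishes at $W^\circ=(P_s,\eta e_s)$, where $e_s$ is the coordinate vector indexed by $s$.

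For a general $W$, decompose
$$z-P_s=\Big(z-\sum_t\theta_tP_t\Big)+\Big(\sum_t\theta_t-1\Big)P_s+\sum_t\theta_t(P_t-P_s)$$
and take the inner product with $P_s$. The first two terms contribute at least $-7$ times the first two terms of $\pi_k$. In the last sum, $|\langle P_t-P_s,P_s\rangle|\le14$, and there are two cases.

- If $t\supseteq s$, the term contributes at least $-14(-\theta_t)_+$, by (4).
- Otherwise it contributes at least $-14(-\theta_t)_+-14(\theta_t)_+$, and $(\theta_t)_+$ appears in $\pi_k$ for any $k\in s\setminus t$.

Therefore $\langle z-P_s,P_s\rangle\ge-14\pi_s(W)$. Expanding $\|z\|^2$ gives
$$28\pi_s(W)+\|z\|^2\ \ge\ \|P_s\|^2+\|z-P_s\|^2.\tag{5}$$

*Step 3: logistic tasks.* Each $\pi_k$ is a sum of at most $N=2^{n+1}+6$ terms $(\alpha(W))_+$. Each $\alpha$ is affine, with gradient of norm at most $B=1+\sqrt{7\cdot2^n}/\eta$. Set
$$M=28nN/\eta^2,\qquad\lambda=M/14,\qquad G=MB .$$
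For each term, give task $k$ a sample with loss $\log(1+e^{M\alpha(W)})$. Its feature has norm at most $G$.

Since $0\le M^{-1}\log(1+e^{M\alpha})-\alpha_+\le1/M$, we have
$$0\le\tfrac2\lambda L_s(W)-28\pi_s(W)-\|W\|^2\le\eta^2 .$$
Evaluating at $W^\circ$ gives $\frac2\lambda v(s)\le\|P_s\|^2+2\eta^2\le9$, so $D=3$ is a valid radius. Combining this bound with (5), the $z$-part of $W_s$ satisfies $\|z-P_s\|^2\le2\eta^2$. In particular, $|z_1-h(s)|\le\sqrt2\,\eta$. This last inequality also holds for $s=\emptyset$, where $W_s=0$.

Take $\ell_{\rm test}(W)=\log(1+e^{G(z_1+2)})$. At every $W_s$ we have $z_1+2>0$, so
$$0\le F(s)/G-(z_1+2)\le1/G\le\eta/2 .$$
Hence $\Phi(h):=(F-F(\emptyset))/G$ satisfies
$$\Phi(h)(\emptyset)=0,\qquad\max_s|\Phi(h)(s)-h(s)|\le2\eta.\tag{6}$$

*Step 4: exact realization.* The map $\Phi$ is continuous. Indeed, $V_h$ is a maximum of finitely many polynomials in $h$, so the samples depend continuously on $h$. By strong convexity, so do the minimizers.

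Consider the cube
$$Q=\{h:\ h(\emptyset)=0,\ \max_s|h(s)-3H(s)|\le2\eta\}.$$
A chain has at most $n$ steps, so every $h\in Q$ has $\|h\|_{\rm var}\le3/4+4\eta\sqrt n=1$. By (6), the continuous map $h\mapsto3H+h-\Phi(h)$ sends $Q$ into itself. Brouwer's theorem gives $h\in Q$ with $\Phi(h)=3H$. For this $h$, we have $F-F(\emptyset)=GD\,H$. The quantities $G$, $\lambda$ and $F(\emptyset)$ do not depend on $h$. ∎

### A.2 Proof of the upper bounds in Theorem 2

Kernel ridge regression is linear in its labels, so we may analyze it on $H$. Let $\mathcal H$ be the RKHS, and let $g$ minimize $\sum_{i\le m}(g(s^{(i)})-H(s^{(i)}))^2+\|g\|_{\mathcal H}^2$.

**Lemma 6.** *For every $f\in\mathcal H$,*
$$\mathbb E\|g-H\|_p^2\le4\Big(\|f-H\|_p^2+\frac{\|f\|_{\mathcal H}^2}{m+1}\Big).$$

*Proof.* Fit the regression on $m+1$ samples with kernel matrix $\mathcal K$. The leave-one-out residual at sample $i$ equals the fitted residual divided by $[(\mathcal K+I)^{-1}]_{ii}$. This divisor is at least $1/(\mathcal K_{ii}+1)=1/2$. By optimality of the fit, the squared fitted residuals sum to at most $\sum_{i\le m+1}(f(s^{(i)})-H(s^{(i)}))^2+\|f\|_{\mathcal H}^2$. Each squared leave-one-out residual has expectation $\mathbb E\|g-H\|_p^2$, which gives the claim. ∎

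We apply the lemma to $f=\sum_{|S|\le d/8}\hat H(S)\chi_S$. This function satisfies $\|f\|_p\le1$ and $\|f-H\|_p^2\le\min\{1,8I_p(H)/d\}$.

*The RKHS norm.* Put $\gamma=d/K$ and $\sigma_k=2s_k-1$. The kernel equals $\prod_k(\alpha+\beta\sigma_k\sigma_k')$, where
$$\alpha=\tfrac12(1+e^{-\gamma})\ge e^{-\gamma/2},\qquad\beta=\tfrac12(1-e^{-\gamma})\ge\gamma/4 .$$
Writing $f=\sum_{|S|\le d/8}c_S\prod_{k\in S}\sigma_k$, and using $\sum_Sc_S^2\le\max_sf(s)^2$, we get
$$\|f\|_{\mathcal H}^2=\sum_S\frac{c_S^2}{\alpha^{K-|S|}\beta^{|S|}}\le e^{d/2}(4K/d)^{d/8}\max_sf(s)^2 .$$
For $p\in[1/4,3/4]$ we have $\chi_S^2\le3^{|S|}$. There are at most $(8eK/d)^{d/8}$ sets of size at most $d/8$, so Cauchy–Schwarz gives $\max_sf(s)^2\le(24eK/d)^{d/8}$.

It follows that $\|f\|_{\mathcal H}^2\le4^d(K/d)^{d/4}$. For small $c_0$, this is at most $m/d$. Lemma 6 now gives
$$\mathbb E\|g-H\|_p^2\le4\big(\min\{1,8I_p(H)/d\}+1/d\big).\tag{7}$$

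*The total influence.* By Theorem 1(a) and (2), $(\partial_kH)^2\le\partial_kV_H$. Hence (1) gives
$$I_p(H)\le p(1-p)\frac{d}{dp}\mathbb E V_H=\operatorname{Cov}(V_H,|s|).$$
At a fixed rate, Cauchy–Schwarz bounds the covariance by $\sqrt K/4$. At a random rate, the density of $p$ is $2$ and $p(1-p)\le1/4$. Integrating the derivative shows that $I_p(H)$ has mean at most $1/2$. By (7), the error is at most $12\min\{1,\sqrt K/d\}$ in the first case and $20/d$ in the second. ∎

### A.3 Proof of the lower bounds in Theorem 2

We construct random functions $H$ with $H(\emptyset)=0$ and $\|H\|_{\rm var}\le1/4$, and bound the average error from below. Theorem 1(b) realizes each family with the same $G$, $D$ and $F(\emptyset)$ throughout. Evaluating $F$ is therefore equivalent to evaluating $H$.

By taking $c_0$ small, we may assume that $K$ and $K/d$ exceed any given constant. We may also assume that $(\log m)/K$ is below any given constant, since $\log m\le2d\log(K/d)$.

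For a kernel surrogate, let $\Pi$ be the orthogonal projection in $L^2(\mu_p)$ onto its output space together with the constants. We condition on this space. The rank of $\Pi$ is at most $m^3+1$, and the error is at least $\|H-\Pi H\|_p^2$.

**Lemma 7.** *Let $200d\le w\le K/e$, and let $T\subseteq[K]$ be a uniformly random set of size $w$. Let $\phi$ be either $b\mapsto b$ or $b\mapsto1-2b$, and put $\phi_T(s)=\prod_{k\in T}\phi(s_k)$. For every fixed $R:\{0,1\}^K\to\{0,1\}$,*
$$\mathbb E_T\|\Pi(R\phi_T)\|_p^2\le4e^{-w/32}\|\phi_T\|_p^2 .$$

*Proof.* The norm $\|\phi_T\|_p$ does not depend on $T$, so we rescale it to $1$. The Fourier weight of $\phi_T$ at degree $j$ is $\Pr[\mathrm{Bin}(w,\tau)=j]$, where $\tau=\operatorname{Var}(\phi)/\mathbb E\phi^2\ge1/4$.

Split $\phi_T=\phi_T^{\rm lo}+\phi_T^{\rm hi}$, where $\phi_T^{\rm lo}$ contains the degrees below $w/8$. Hoeffding's inequality gives
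$$\|\Pi(R\phi_T^{\rm lo})\|_p^2\le\|\phi_T^{\rm lo}\|_p^2\le e^{-w/32}.$$
All Fourier coefficients of $\phi_T$ lie on subsets of $T$. So for every fixed $\psi$ with $\|\psi\|_p\le1$, Cauchy–Schwarz gives
$$\mathbb E_T\langle\psi,\phi_T^{\rm hi}\rangle^2\le\sum_{|S|\ge w/8}\hat\psi(S)^2\Pr[S\subseteq T]\le(w/K)^{w/8}.$$
Apply this to $\psi=Ru$ for each $u$ in an orthonormal basis of the range of $\Pi$. We obtain
$$\mathbb E_T\|\Pi(R\phi_T^{\rm hi})\|_p^2\le2(K/d)^{6d}(w/K)^{w/8}.$$

The function $w\log(K/w)$ is increasing for $w\le K/e$, and we may assume $K/d\ge200^2$. Thus
$$(w/K)^{w/16}\le(200d/K)^{12.5d}\le(d/K)^{6d}.$$
The high-degree contribution is therefore at most $2(w/K)^{w/16}\le2e^{-w/16}\le e^{-w/32}$. The lemma follows from $\|f+f'\|^2\le2\|f\|^2+2\|f'\|^2$. ∎

**Lemma 8.** *Let $A_1,A_2,\dots\subseteq\{0,1\}^K$ be disjoint sets, each of measure at most $\delta$. Let $H=a\sum_i\xi_i\mathbf 1_{A_i}$, with independent uniform signs $\xi_i$. Every surrogate with budget $m$ has average error at least $a^2\big(\mu_p(\bigcup_iA_i)-m\delta\big)$.*

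*Proof.* Each evaluation reveals at most one sign. Condition on the surrogate's randomness and on all answers. The signs of the sets that contain no evaluated subset remain uniform. At every point of such a set, any prediction has expected squared error at least $a^2$. ∎

**Random rate, kernel surrogates.** Take $w=200d$, $a=1/(8\sqrt w)$, and $H=a(1-\phi_T)$ with $\phi(b)=1-2b$. Then $H(\emptyset)=0$ and $\|H\|_{\rm var}=1/4$. By Lemma 7 with $R=1$, the average error at every $p\in[1/4,3/4]$ is at least $a^2(1-4e^{-w/32})=\Omega(1/d)$.

**Random rate, all surrogates.** Take $w=\lceil4\log(4m)\rceil$ and $a=1/(8\sqrt w)$. Use the sets $A_t=\{s:s\cap[w]=t\}$ for nonempty $t\subseteq[w]$.

Along a chain, $H$ changes at most $w$ times, each time by at most $2a$. So $\|H\|_{\rm var}\le1/4$. Each $A_t$, and also the complement of their union, has measure at most $(3/4)^w\le1/(4m)$. Lemma 8 gives error at least $a^2/2=\Omega(1/\log m)$ at every $p\in[1/4,3/4]$.

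**The family for a fixed rate.** Let $w$ be an integer with $\sqrt K\le w\le K/1024$. Consider the sizes $r$ with $|r-pK|\le\sqrt K$. They lie in $[K/5,4K/5]$. By Chebyshev's inequality, $|s|$ is one of them with probability at least $3/4$. Partition them into intervals $J_1,\dots,J_\Lambda$ of at most $\lfloor K/(10w)\rfloor$ consecutive integers each, with
$$\Lambda\le61w/\sqrt K .$$

A random set of size $w$ lies inside a given set of size $r$ with probability $\rho_r=\binom rw/\binom Kw\le(4/5)^w\le1/4$. We have
$$\rho_{r+1}/\rho_r=1+\frac{w}{r+1-w}\le1+\frac{10w}{K},$$
so $\rho_r$ varies by a factor of at most $e$ on each interval. Put $N_j=\lfloor1/(2\max_{r\in J_j}\rho_r)\rfloor$. Then
$$\frac1{4e}\le N_j\rho_r\le\frac12\qquad\text{for }r\in J_j.\tag{8}$$

Draw independent uniform sets $T_{j,i}$ of size $w$, for $j\le\Lambda$ and $i\le N_j$. Let $A_{j,i}$ consist of the subsets $s$ with $|s|\in J_j$ that contain $T_{j,i}$ and no other $T_{j,i'}$. These sets are disjoint. With independent uniform signs, define
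$$H=a\sum_{j,i}\xi_{j,i}\mathbf 1_{A_{j,i}},\qquad a=\frac1{8\sqrt\Lambda}.$$
Note that $H(\emptyset)=0$ and $a^2=\Omega(\sqrt K/w)$.

Along a chain, the collection of sets $T_{j,i}$ contained in $s$ only grows. So within each interval $J_j$, the function $H$ is nonzero on at most one run of consecutive elements of the chain, and it is constant on that run. There are at most $\Lambda$ runs, each with two ends. Using $(b-b')^2\le2b^2+2b'^2$ at each change, we get $\|H\|_{\rm var}^2\le4\Lambda a^2=1/16$.

By (8), a fixed $s$ of size $r\in J_j$ contains exactly one $T_{j,i}$ with probability $N_j\rho_r(1-\rho_r)^{N_j-1}\ge1/(8e)$. Therefore
$$\mathbb E\,\mu_p\Big(\bigcup_{j,i}A_{j,i}\Big)\ge\frac34\cdot\frac1{8e}\ge\frac1{30}.\tag{9}$$

**Fixed rate, all surrogates.** Take $w=\lceil\max\{\sqrt K,\,4\log(60m)\}\rceil$. Each $A_{j,i}$ has measure at most $p^w\le1/(60m)$. Apply Lemma 8 conditionally on the sets $T_{j,i}$, and then use (9). The average error is at least $a^2/60=\Omega(\min\{1,\sqrt K/\log m\})$.

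**Fixed rate, kernel surrogates.** Take $w=\max\{\lceil\sqrt K\rceil,200d\}$ and $\phi(b)=b$. We can write $\mathbf 1_{A_{j,i}}=R_{j,i}\,\phi_{T_{j,i}}$. Here $R_{j,i}$ is the indicator that $|s|\in J_j$ and that $s$ contains no other $T_{j,i'}$, so it is independent of $T_{j,i}$. Averaging first over the signs and then applying Lemma 7 gives
$$\mathbb E\|\Pi H\|_p^2=a^2\sum_{j,i}\mathbb E\|\Pi\mathbf 1_{A_{j,i}}\|_p^2\le4a^2e^{-w/32}\sum_jN_jp^w .$$

Every $r\in J_j$ satisfies $r\ge pK-w$. Since $p\ge1/4$ and $w\le K/1024$,
$$\rho_r\ge\Big(\frac{r-w}K\Big)^w\ge p^w\Big(1-\frac{8w}K\Big)^w\ge p^we^{-w/64}.$$
By (8), $N_jp^w\le e^{w/64}$. Hence
$$\mathbb E\|\Pi H\|_p^2\le4\Lambda e^{-w/64}a^2\le a^2/60,$$
because $\Lambda\le61w$ and $w\ge\sqrt K$ is large. On the other hand, (9) gives $\mathbb E\|H\|_p^2\ge a^2/30$. The average error is therefore at least $a^2/60=\Omega(\min\{1,\sqrt K/d\})$. ∎

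### A.4 Proofs of Propositions 4 and 5

**Proposition 4.** Choose $c_1,\dots,c_K\in(0,1/2)$ so that the means $\bar c_s=|s|^{-1}\sum_{k\in s}c_k$ of the nonempty subsets are distinct. A generic choice works. Let $\omega$ be a smooth, compactly supported function with $\omega(\bar c_s)=h(s)$. Choose $\nu>0$ with $\nu\max|\omega''|\le2$, and define
$$\ell_k(x,y)=(y-c_k)^2+\nu\,\zeta(x-\omega(y)),\qquad\zeta(r)=\sqrt{1+r^2},\qquad\ell_{\rm test}(x,y)=x .$$
With $r=x-\omega(y)$, the Hessian of $\ell_k$ is
$$\big(2-\nu\zeta'(r)\omega''(y)\big)e_2e_2^\top+\nu\zeta''(r)\,\nabla r\,\nabla r^\top .$$
It is positive semidefinite because $|\zeta'|\le1$ and $\zeta''>0$.

The unique minimizer of $\sum_{k\in s}\ell_k$ is $(h(s),\bar c_s)$, which has norm at most $1$. The penalized minimizer has no larger norm, and it converges to this point as $\lambda\to0$. A small enough $\lambda$ works for all of the finitely many $s$. ∎

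**Proposition 5.** Fix $s$, and write $\ell_0=\frac\lambda2\|\cdot\|^2$. Indices $i$ range over $s\cup\{0\}$. By optimality, there are subgradients $\mathbf g_i$ of $\ell_i$ at $W_s$ with $\sum_i\mathbf g_i=0$. Put $a_i=\ell_i(W_s)\ge0$.

The all-ones vector lies in the cone $\{c\ge0:\sum_ic_i\mathbf g_i=0\}$. The extreme rays of this cone have at most $q+1$ nonzero coordinates. So we can write $\mathbf 1=\sum_jc^{(j)}$, where each $c^{(j)}$ lies in the cone and has at most $q+1$ nonzero coordinates.

For $k\in s$, let $\beta$ be the sum of those $c^{(j)}$ with $c^{(j)}_k=0$. Then $0\le\beta\le\mathbf 1$, $\beta_k=0$ and $\sum_i\beta_i\mathbf g_i=0$. For every $W$, nonnegativity and convexity give
$$L_{s\setminus\{k\}}(W)\ge\sum_i\beta_i\ell_i(W)\ge\sum_i\beta_ia_i .$$
Since $v(s)=\sum_ia_i$, it follows that
$$v(s)-v(s\setminus\{k\})\le\sum_{j:\,c^{(j)}_k>0}\langle c^{(j)},a\rangle .$$
Summing over $k$ counts each $j$ at most $q+1$ times, so the total is at most $(q+1)v(s)$. Together with (3), this proves the stated inequality.

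Finally, $\partial_kH$ does not depend on $s_k$. So (1) gives $I_p(H)=(1-p)\,\mathbb E\sum_{k\in s}(\partial_kH)^2\le q+1$, and (7) bounds the error by $O(q/d)$. ∎
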